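# Topology-Aware Bottleneck Protection: Forman–Ricci Curvature and Demand-Oblivious Tolls on Two-Dimensional Street Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A road network can have enough capacity for its demand and still be overloaded by selfish route choice. We study the largest Wardrop link load over all origin–destination matrices that can be routed within capacity, on two-way networks with BPR latencies of a common exponent $p\ge1$. Consider the grid of identical links obtained by dividing each tile of a fixed square-tiled surface into $n\times n$ blocks. We prove that its worst-case load is $n^{o(1)}$ if the Forman–Ricci curvature, with blocks counted as faces, is nonnegative everywhere, and $n^{\Omega(1)}$ otherwise. No nonnegative toll confined to distance $n^{o(1)}$ from the negative curvature removes this polynomial overload, but a network-wide toll does. More generally, consider any bounded-degree network that is quasi-isometric to a fixed polygonal surface at scale $n$ and has comparable, direction-symmetric latency coefficients. One fixed nonnegative toll, built without demand data, keeps its loads at $n^{o(1)}$ for all these matrices. On some series-parallel networks, every fixed nonnegative toll leaves polynomial overload.

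## I. INTRODUCTION

Drivers choose routes without regard to the delay they cause. For polynomial latencies of fixed degree, the resulting loss in total travel time is bounded independently of the network [2]. That bound gives little protection to an individual link, which may carry many times its capacity when a different routing would overload nothing.

Paul et al. [1] propose to protect such links against demand shifts with a fixed penalty derived from Forman–Ricci curvature (FRC) [3]. Their theorems apply to any nonnegative penalty, and their support for curvature is experimental. Two questions therefore remain. Does curvature determine where selfish traffic concentrates? Can one toll protect every link against every demand that the network is able to carry?

Earlier work addresses neighboring questions. Negative curvature forces a congested core under shortest-path routing of uniform demand [4], [5], but routes there do not react to congestion. Demand-independent tolls can minimize total travel time for BPR latencies, possibly using subsidies [6], but a social optimum can itself overload a link. Worst-case equilibrium utilization has been studied computationally [7]. Oblivious routing achieves near-optimal loads for all demands [8], and electrical versions are known [9]–[11]. Those schemes prescribe how each trip is routed, which a link toll cannot do.

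The closest analytic work concerns dense grids and their continuum limits [12]. Regularity results such as [13], [14] treat flows described by one scalar potential. A prescribed origin–destination matrix requires a potential for each origin, so we need estimates that are independent of the number of commodities.

**Contributions.** For two-way networks with BPR latencies and demands routable within capacity, we prove the following.

*(1) Localization:* On street grids with identical links, polynomial overload occurs only near negative curvature (Theorem 1).

*(2) Converse:* On these grids, every negatively curved corner is polynomially overloaded by some demand, and local tolls cannot remove the overload (Theorem 2).

*(3) Robustness:* Every two-dimensional network in the sense of Definition 3, including irregular and nonplanar ones, has a fixed toll with subpolynomial overload (Theorem 3).

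*(4) Necessity:* Without a structural hypothesis, such a toll need not exist (Proposition 2).

## II. PRELIMINARIES

### A. Traffic Networks and Tolled Equilibria

A network is a connected undirected graph $G$. Each edge, called a *street*, consists of two opposite directed *links*, and $\mathcal E$ is the set of links. A demand $d$ assigns a nonnegative volume to each ordered pair of distinct nodes. A routing divides these volumes among paths and induces link loads $f_e$. Latencies have the Bureau of Public Roads (BPR) form
$$\ell_e(x)=a_e+b_ex^p,\qquad p\ge1,\qquad q:=p+1 .$$

Given a toll $\tau\ge0$, a *Wardrop equilibrium* (WE) is a routing that uses only shortest paths for the costs $\ell_e(f_e)+\tau_e$. For $b_e>0$, its load vector $f^\tau(d)$ exists and is unique [15]. We repeatedly use
$$|x-y|^q\le(x^p-y^p)(x-y)\qquad(x,y\ge0).\tag{1}$$

### B. Street Grids and Their Curvature

**Definition 1 (Street grid).** A *plan* $Q$ is a compact connected surface, possibly with boundary, glued from finitely many square tiles. Two tiles meet in at most one full side or one corner. The *street grid* $G_n$ is obtained by dividing each tile into $n\times n$ square *blocks*.

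With blocks as faces, the FRC [3] of a street $e=uv$ lying in $S_e$ blocks is
$$F_e=4-\deg u-\deg v+2S_e .$$
The triangle-augmented formula in [1] does not count blocks, and equals $F_e-4$ on interior streets.

Let $n\ge2$, and consider a tile corner shared by $k$ tiles. At an interior corner, $k\ge3$ and every street has $F_e=4-k$. At a boundary corner, boundary streets have $F_e=2-k$ and the others have $F_e=3-k$. All remaining streets have $F_e\ge0$.

Call a corner *negative* if it is interior with $k\ge5$, or on the boundary with $k\ge3$. Negative FRC occurs exactly at these corners. Examples are a five-way intersection and the inner corner of an L-shaped city.

## III. PROBLEM STATEMENT AND SOLUTION APPROACH

**Problem Statement.** Normalize link capacities to one. Let $\operatorname{opt}(d)$ be the least possible maximum link load of a routing of $d$.

**Definition 2 (Overload).** The set of *feasible demands* and the *overload* of a toll are
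$$\mathcal D=\{d:\operatorname{opt}(d)\le1\},\qquad \beta(\tau)=\sup_{d\in\mathcal D}\max_e f_e^\tau(d)\ \ge1 .$$

We ask how $\beta(0)$ depends on curvature, and how small $\beta(\tau)$ can be made. For the second question we allow much more general networks.

**Definition 3 (Two-dimensional network).** Let $\Sigma$ be a compact connected surface glued from finitely many Euclidean polygons, such as a planar region with holes, with its intrinsic metric. A *$(\Sigma,K)$-network of scale $n$* satisfies three conditions:

1. Its degrees are at most $K$.
2. The coefficients $a_e,b_e$ lie in $[1/K,K]$, and $b_e$ is the same in both directions of a street.
3. There is a map $\chi$ from $\Sigma$ to the nodes such that every node is within distance $K$ of its image and
$$K^{-1}n\operatorname{dist}_\Sigma(z,z')-K\le\operatorname{dist}_G(\chi(z),\chi(z'))\le Kn\operatorname{dist}_\Sigma(z,z')+K .$$

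**Approach.** Traffic passing through a district is close to a flow whose vector-valued stream function minimizes a convex energy. We show that this energy cannot concentrate where curvature is nonnegative. At negative curvature, a barrier function produces concentration. The toll then selects a subnetwork that behaves like a flat grid.

## IV. THEORETICAL ANALYSIS

We use two settings. **(A1) Uniform grid:** $G=G_n$ for a fixed plan $Q$, and every link has latency $a+x^p$ with $a>0$. **(A2) Two-dimensional network:** $G$ is a $(\Sigma,K)$-network of scale $n$. The first is a special case of the second.

Throughout, $n$ is sufficiently large and
$$\Gamma:=\exp\sqrt{\ln n\,\ln\ln n}=n^{o(1)} .$$
Positive constants $c,C$ may change between occurrences. They depend only on $p$ and on the fixed data $Q,a$ or $\Sigma,K$.

### A. An Energy Estimate on Nonnegatively Curved Cones

For $k\in\{3,4\}$, let $\mathcal C_k(R)$ be the graph of *cells* $(i,x,y)$, where $i\in\mathbb Z_k$ and $1\le x,y\le R$. Each quadrant $i$ is a square lattice, and $(i,1,y)$ is also adjacent to $(i+1,y,1)$. These cells model the blocks around a $k$-way intersection.

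Let $\Psi$ map the cells into a normed space. On each edge, write $\nabla\Psi$ for the increment and put $v=\|\nabla\Psi\|^{q/2}$. Let $W(r)$ be the sum of $v^2$ over the edges of $\mathcal C_k(r)$. Call $\Psi$ *minimal* if no change on the cells with $x,y<R$ decreases $W(R)$.

**Proposition 1 (Energy decay).** If $\Psi$ is minimal and $R\ge2$, then
$$W(r)\le C\,(r/R)^2(\ln R)^5\,W(R)\qquad(1\le r\le R).$$
The constant depends only on $q$, and not on the normed space.

*Proof.* After shrinking the box and adjusting $C$, assume that $R=8m$, that $m$ is large, and that $r\le m/6$. Put $W=W(R)$ and $\Lambda=WR^{-2}\ln^2R$.

For probability weights $\theta_j$ and vectors $\xi_j$, let $v_j=\|\xi_j\|^{q/2}$ and $\bar v=\sum\theta_jv_j$. Since $q\ge2$,
$$\Big\|\sum\theta_j\xi_j\Big\|^q\le\bar v^2=\sum\theta_jv_j^2-\sum\theta_j(v_j-\bar v)^2.\tag{2}$$
For bounded $\epsilon\ge0$, we also have
$$\|\xi+\epsilon\xi'\|^q\le\|\xi\|^q+C\epsilon\,(\|\xi\|^q+\|\xi'\|^q).\tag{3}$$
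For a scalar cutoff $\eta$ we use $\nabla(\eta\,\Xi)=\bar\eta\,\nabla\Xi+(\nabla\eta)\,\bar\Xi$, where bars denote averages over the two ends of an edge.

Define *chart $i$* by
$$(x,y)\mapsto\begin{cases}(i,x,y)&x\ge1,\ y\ge1,\\ (i+1,y,1-x)&x\le0,\ y\ge1,\\ (i-1,1,x)&x\ge1,\ y=0,\\ (i+2,1-x,1)&x\le0,\ y=0.\end{cases}$$
Its positive rows cover two quadrants, and row $0$ lists their outside neighbors. Each edge incident to these quadrants occurs once in the chart.

Let $u_i(x,y)$ be the value of $\|\nabla\Psi\|^{q/2}$ between $(x-1,y)$ and $(x,y)$. Let $w_i(x,y)$ be its value between $(x,y-1)$ and $(x,y)$.

Let $\zeta(x)=\zeta(1-x)$ equal $1$ for $1\le x\le2m$, equal $0$ for $x\ge3m$, and be linear in between. Define the row energy
$$E(y)=\sum_i\sum_x\tfrac12\big(\zeta(x-1)+\zeta(x)\big)\,u_i(x,y)^2 .$$
Taken over all charts, the half-rows at height $0$ are a permutation of the half-rows at height $1$. When $k=4$, the middle edges are also permuted. When $k=3$, the two middle cells of each row $0$ coincide. Hence
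$$E(0)\le E(1).\tag{4}$$
This is the only use of the sign of the curvature.

*Step 1: Rows in the cutoff region.* Quadrants $i-1$ and $i$ form a flat rectangle that extends the right half of chart $i$ to negative $y$. Choose a $C/m$-Lipschitz function $0\le\eta\le\frac12$ that equals $\frac12$ on $[2m,3m]\times[0,3m+1]$ and is supported in $[m,4m]\times[-m,4m]$.

For $1\le h\le m$, let a superscript $h$ denote evaluation at $(x,y+h)$. Compare $\Psi$ with $\Psi+\eta(\Psi^h-\Psi)$. The term containing $\nabla\eta$ has norm at most $Ch/m$ times the average norm of $2h$ vertical increments. Minimality, (2) and (3) give
$$\sum\bar\eta(1-\bar\eta)(v^h-v)^2\le\sum\bar\eta\big((v^h)^2-v^2\big)+\frac{Ch}{m}W\le\frac{Ch}{m}W.$$
The last step moves the translation onto $\bar\eta$.

Let the vector $V(y)$ list the values of $v$ in columns $2m,\dots,3m$, on the edges in row $y$ and between rows $y$ and $y+1$. We have shown that
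$$\sum_{y=0}^{3m}|V(y+h)-V(y)|_2^2\le ChW/m.$$
For $0\le y\le2m$, the means of $V$ over $[y,y+h)$ and $[y,y+2h)$ therefore differ by at most $C\sqrt{W/m}$. When $h>m/2$, these means have norm at most $C\sqrt{W/m}$. Summing over dyadic $h$ yields
$$|V(y)|_2^2\le Cm\Lambda\qquad(0\le y\le2m).\tag{5}$$
The same holds in the left half of each chart.

*Step 2: Interpolation across a strip.* Fix $0\le s<t\le2m$ and put $h=t-s$. In chart $i$, let $\hat\Psi$ interpolate linearly in $y$ between rows $s$ and $t$. Replace $\Psi$ by $\Psi+\zeta(\hat\Psi-\Psi)$ on the rows $s<y<t$.

The term containing $\nabla\zeta$ affects only horizontal edges in the cutoff region. Its norm is at most $Ch/m$ times the average norm of the strip's vertical increments in the two adjacent columns. By (3) and (5), its total cost is at most $C(h/m)\cdot hm\Lambda=Ch^2\Lambda$.

For the remaining terms, use convexity in $\zeta$ and apply (2) to the increments of $\hat\Psi$. Using minimality in each chart and summing over $i$, we obtain
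$$0\le Z(s,t)\le I(s,t)+Ch^2\Lambda,\tag{6}$$
where
$$I(s,t)=\frac{h+1}2\big(E(s)+E(t)\big)-\sum_{y=s}^tE(y),$$
$$Z(s,t)=\sum_i\sum_{|x|\le m}\Big[\frac{h-1}6\big(u_i(x,s)-u_i(x,t)\big)^2+\sum_{y=s+1}^t\big(w_i(x,y)-\bar w_i(x)\big)^2\Big].$$
Here $\bar w_i(x)$ is the mean of $w_i(x,y)$ over $s<y\le t$.

*Step 3: The row energy is almost Lipschitz.* For $0\le s\le m$ and $1\le h\le m$, put
$$T_s(h)=\frac2{h(h+1)}\sum_{j=1}^h\big(E(s+j)-E(s)\big).$$
Direct calculation gives
$$T_s(h)-T_s(h-1)=\frac{4I(s,s+h)}{h(h^2-1)}\quad(h\ge2),$$
$$\frac{E(s+h)-E(s)}h=T_s(h)+\frac{2I(s,s+h)}{h(h+1)}.$$
By (6), $T_s(h)-T_s(h-1)\ge-C\Lambda/h$. Put $\Lambda'=\Lambda\ln R$. Since $T_s(m)\le2W/m^2$,
$$E(s+1)-E(s)=T_s(1)\le C\Lambda'.$$
In the other direction, (4) gives $T_0(1)\ge0$, so $E(h)-E(0)\ge-Ch\Lambda'$. Thus $|E(y)-E(0)|\le Cy\Lambda'$ for $y\le m$. Substituting into (6),
$$Z(s,t)\le Ct^2\Lambda'\qquad(0\le s<t\le m).\tag{7}$$

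*Step 4: Oscillation on squares.* Fix $i$ and $h\le m/3$. Let $\bar u(y)$ be the mean of $u_i(x,y)$ over $1\le x\le h$. Since $u_i(x,y)=w_{i-1}(1-y,x)$ for $x,y\ge1$, the bound on $Z(0,h)$ gives
$$\sum_{1\le x,y\le h}\big(u_i(x,y)-\bar u(y)\big)^2\le Ch^2\Lambda'.$$
For $1\le y\le h$, the bound on $Z(y,3h)$ gives $(\bar u(y)-\bar u(3h))^2\le C\Lambda'$. Hence $u_i$ has variance at most $C\Lambda'$ on $[1,h]^2$.

The means of $u_i$ on consecutive dyadic squares thus differ by at most $C\sqrt{\Lambda'}$. On the largest square the mean is at most $C\sqrt W/R$. It follows that
$$\sum_{[1,r]^2}u_i^2\le Cr^2\Lambda'\ln^2R.$$
The symmetry $(i,x,y)\mapsto(-i,y,x)$ handles the other edge direction. ∎

Steps 1 and 4, and the comparison argument below, adapt the classical difference-quotient and Campanato methods [16].

### B. Loads Away from Negative Curvature

Theorem 3 will need approximate equilibria, so we now allow routings by walks. For $A\ge0$, put $g_e=f_e^p+A$. Call a routing *$A$-stable* if
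$$\sum_{e\in P}f_e^p\le A+\sum_{e\in P'}g_e\tag{8}$$
whenever $P$ is a subwalk of a used walk and $P'$ is a walk with the same ends. Under (A1), the untolled WE is $a$-stable.

**Theorem 1 (Localization of overload).** Let $f$ be the load vector of an $A$-stable routing of any demand $d$ on $G_n$, and put $U=\operatorname{opt}(d)+A^{1/p}$. Let $D_e$ be the smaller of $n$ and one plus the distance from $e$ to the negative corners. Then
$$f_e\le\Gamma^C\,(n/D_e)^{2/q}\,U,$$
where $C$ depends only on $p$ and $Q$. In particular, $\max_ef_e\le\Gamma^CU$ if the FRC is nonnegative everywhere.

*Proof.* Let $B(z,1)$ be the union of the blocks containing the node $z$. Let $B(z,r+1)$ be the union of the blocks meeting $B(z,r)$. Put
$$M(z,r)=U+\Big(r^{-2}\sum_{e\subset B(z,r)}f_e^q\Big)^{1/q}.$$
Comparing with an optimal routing in (8) gives $\sum f^q\le A\sum f+\operatorname{opt}(d)\sum g$. By Hölder's inequality,
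$$\sum_ef_e^q\le Cn^2U^q.\tag{9}$$

Give tile corners rank $2$, other boundary nodes rank $1$, and all other nodes rank $0$. Call $B(z,R)$ *regular* if $R\le n/4$, the node $z$ is not a negative corner, and the box contains no node of higher rank than $z$.

A regular box consists of three or four quadrants around an interior node, or one or two quadrants at a boundary node. Its *rim* is the cycle or path formed by the outer sides of those quadrants. Its other nodes are *inner*. We first show that regular boxes satisfy
$$M(z,r)\le C(\ln n)^5\max\{M(z,R),\,(R/r)^2U\}\qquad(1\le r\le R).\tag{10}$$

*Step 1: Removing local trips.* We may assume $r\le R/4$. Write $M=M(z,R)$ and $\delta=R^2UM^p$. On $B(z,R)$ we have $\sum f\le CR^2M$ and $\sum g\le CR^2M^p$. Choose $R'\in[R/2,R]$ so that the rim of $B=B(z,R')$ has total $g$-cost at most $CRM^p$, counting both directions.

Cut each used walk at every visit to the rim, and retain the pieces in $B$. A piece is *through* if both its ends are on the rim, and *terminal* otherwise. This splits the load in $B$ as $f=f^{\rm th}+f^{\rm te}$.

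Each application of (8) below accounts for at least one nonempty piece. The leading terms $A$ therefore contribute at most $A\sum_Bf\le C\delta$ in total.

Couple the given routing with an optimal routing, pair by pair. Consider a trip with an inner endpoint.

- If its optimal path avoids the rim, that path lies in $B$. Apply (8) to the entire trip.
- Otherwise, the ends of each of its at most two terminal pieces can be joined using the rim and the initial or final part of the optimal path in $B$. Apply (8) to each piece.

Trips of the second kind have total volume at most $CR\operatorname{opt}(d)$. Consequently
$$\langle f^p,f^{\rm te}\rangle\le C\delta+2\operatorname{opt}(d)\sum_Bg+CR\operatorname{opt}(d)\cdot RM^p\le C\delta .$$

Let $f'$ minimize $\sum_B(f'_e)^q$ among routings in $B$ that connect the ends of the through pieces, with the same volumes. Then $\|f'\|_q\le\|f\|_q$ on $B$, and (8) gives
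$$\langle f^p,f^{\rm th}\rangle\le\langle f^p,f'\rangle+C\delta .$$
Optimality of $f'$ gives $\langle f'^p,f-f'\rangle\ge\langle f'^p,f^{\rm th}-f'\rangle\ge0$. Combining these inequalities with (1),
$$\sum_B|f-f'|^q\le C\delta.\tag{11}$$

*Step 2: The stream function.* Each commodity of $f'$ has a net flow that is conserved at inner nodes. Since $B$ is a disc, its net flow on a non-rim street is the difference of a function on the two adjacent blocks. At the boundary of the plan, the exterior counts as a block of value zero.

Collect these functions into a vector $\Psi$, and use the norm
$$\|\xi\|=\big(|\xi_+|_1^q+|\xi_-|_1^q\big)^{1/q}.$$
The two links of a street with net-flow vector $\xi$ carry at least $|\xi_+|_1$ and $|\xi_-|_1$. Conversely, by flow decomposition, any net flows with the correct divergences yield a routing with at most these loads. Hence each non-rim street contributes exactly $\|\nabla\Psi\|^q$ to $\sum(f')^q$. Changing $\Psi$ on blocks that do not touch the rim preserves all divergences, so $\Psi$ is minimal.

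If $z$ is interior, Proposition 1 applies directly. If $z$ is on the boundary, add a row of zero cells along each boundary line and reflect $\Psi$ oddly across it. The extension is minimal, because averaging a competitor with its odd reflections does not increase its energy. We can then apply Proposition 1 with $k=4$. In both cases,
$$r^{-2}\sum_{B(z,r)}(f')^q\le C(\ln n)^5M^q .$$
By (11), we also have $r^{-2}\sum_B|f-f'|^q\le C(R/r)^2UM^p$. This proves (10).

*Step 3: Iteration.* Apply (10) along radii whose successive ratios are at most $\Gamma$. Only $J=O(\ln n/\ln\Gamma)$ steps are needed. Thus, in a regular box,
$$M(z,r)\le(C\ln^5n)^J\,\Gamma^2M(z,R)\le\Gamma^CM(z,R).\tag{12}$$

Start with $z$ an endpoint of $e$ and $r=1$. Let $s\ge r$ be the largest radius for which $B(z,s)$ is regular, or let $s=r$ if there is none. Then $M(z,r)\le\Gamma^CM(z,s)$.

If $s+1>n/4$ or $z$ is a negative corner, then $s\ge cD_e$, and we stop. Otherwise $B(z,s+1)$ contains a node $z'$ of higher rank. In that case $B(z,s)\subset B(z',3s)$ and $M(z,s)\le9M(z',3s)$, and we repeat from $(z',3s)$.

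The rank increases at most twice. At the final box, (9) gives $M(z,s)\le C(n/D_e)^{2/q}U$. ∎

The bound does not depend on the number or placement of the origin–destination pairs.

### C. Overload at Negative Curvature

**Theorem 2 (Negative curvature defeats local tolls).** For every $p\ge1$ there is $\alpha>0$ with the following property. Assume (A1), and let $o$ be a negative corner.

1. Some feasible demand has untolled equilibrium load at least $cn^\alpha$ on a link within distance $C$ of $o$.
2. If $\rho\ge1$ and $\tau\ge0$ is supported within distance $\rho$ of the negative corners, then
$$\beta(\tau)\ge c\,n^\alpha\rho^{-2/p}.$$

The construction is a discrete nonlinear version of the corner singularity of elliptic equations [17]. Its sources are controlled by an obstacle argument of Lewy–Stampacchia type [18].

*Proof.* Put $\phi(s)=\operatorname{sign}(s)(|s|-a)_+^{1/p}$. Any node function $u$ defines loads and net outflows by
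$$f_{zz'}=\phi\big(u(z)-u(z')\big)_+,\qquad \sigma_u(z)=\sum_{z'\sim z}\phi\big(u(z)-u(z')\big).$$
This flow is acyclic, so it decomposes into paths from nodes with $\sigma_u>0$ to nodes with $\sigma_u<0$. Every link has latency at least its drop in $u$, with equality on used links. The paths therefore form a WE for the demand they carry.

*Step 1: Coordinates.* The $k$ tiles at $o$ have a reflection symmetry. If $o$ is interior, take the one fixing a tile side and the ray at angle $k\pi/4$ from it. If $o$ is on the boundary, take the one fixing the bisector. Let $S$ be the set of nodes strictly on one side of the mirror and at distance less than $n$ from $o$. No street joins $S$ to its mirror image.

Place $o$ at the origin of $\mathbb Z^2$. Since $o$ is negative, $S$ contains a sector $\Omega$ with polar angles in $(-\pi/2,3\pi/4)$ in the interior case. In the boundary case it contains a sector $\Omega$ with angles in $[0,3\pi/4)$, where angle $0$ is the boundary of the plan. Let $\bar\Omega$ include the bounding rays and $o$.

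*Step 2: A barrier.* For $z=(x,y)$, define
$$\psi(z)=|z|^{\gamma-1}\big(2x+y+|z|/2\big),\qquad\psi(0)=0.$$
At $\gamma=1$, we have $\psi_x,\psi_y\ge\frac12$, while $\psi_{xx},\psi_{yy}$ are nonnegative with positive sum. By compactness of the unit circle, we can fix $\gamma\in(0,1)$, depending only on $p$, such that
$$\psi_x>0,\qquad\psi_y>0,\qquad\partial_x(\psi_x^{1/p})+\partial_y(\psi_y^{1/p})>0\qquad(z\ne0).$$
By homogeneity and Taylor's theorem, the corresponding lattice inequalities hold for $|z|\ge r_0$, with $r_0$ constant.

For a small constant $\epsilon>0$ and a large constant $C_0$, put
$$\lambda=\epsilon n^{1-\gamma},\qquad w=a(x+y)+\lambda(\psi-C_0).$$
Then $w<0$ for $|z|\le r_0+1$ and on the rays at angles $-\pi/2$ and $3\pi/4$.

At every other node of $\Omega$ we have $\sigma_w\le0$, because the linear term cancels the threshold $a$ in $\phi$. On the boundary ray, the missing downward street would contribute a nonnegative term, so the inequality persists.

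*Step 3: Confining the sources.* Put $\bar u=a\,(n/2-\operatorname{dist}(o,\cdot))_+$. Its increments are at most $a$, so $\sigma_{\bar u}=0$. Let $\underline u=\min\{w_+,\bar u\}$ on $\Omega$, and let $\underline u=0$ elsewhere.

Choose $u$, zero off $S$, to minimize
$$\sum_{\text{streets}}\int_0^{|\nabla u|}\phi(s)\,ds\quad\text{subject to}\quad\underline u\le u\le\bar u\text{ on }S.$$
Extend $u$ oddly across the mirror. Then $\sigma_u=0$ outside $S$ and its image.

Let $z\in S$. If $u(z)<\bar u(z)$, optimality gives $\sigma_u(z)\ge0$. If $u(z)=\bar u(z)$, monotonicity of $\phi$ gives $\sigma_u(z)\ge\sigma_{\bar u}(z)=0$. Likewise, $\sigma_u(z)\le0$ if $u(z)>\underline u(z)$, and $\sigma_u(z)\le\sigma_{\underline u}(z)$ otherwise. Hence
$$0\le\sigma_u\le(\sigma_{\underline u})_+\quad\text{on }S.\tag{13}$$

Call $z\in\Omega$ a *front node* if it has a neighbor such that exactly one of the two satisfies $w<\bar u$. Away from the front, $\sigma_{\underline u}(z)\le0$. This is immediate if $\underline u(z)=0$. Otherwise it follows by comparison with $w$ or with $\bar u$.

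For small $\epsilon$, we have $w<\bar u$ within distance $n/8$ of $o$. At the front, the increments of $\underline u$ are therefore at most $a+C\epsilon$. By (13), every origin is a front node and sends at most $C\epsilon^{1/p}$. The destinations are the mirror images of the origins.

*Step 4: Feasibility and overload.* Outside a bounded neighborhood of $o$, the function $w-\bar u$ increases in both coordinates. It is negative near $o$, so it changes sign at most once along each row or column of $\bar\Omega$. Assign each front node to a row or column along which its sign change occurs. Each line receives at most two nodes.

Spread each origin's traffic uniformly along its assigned line within a tile. Then spread it along the perpendicular lines, making it uniform on the tile. A uniform distribution can be moved to an adjacent tile along the lines perpendicular to their common side. Reverse the first two operations to reach the destinations.

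The total volume is at most $Cn\epsilon^{1/p}$, so this routing has loads at most $C\epsilon^{1/p}$. The demand is thus feasible for small $\epsilon$.

Choose a fixed node $z_1=(r_1,0)$ with $\psi(z_1)\ge C_0+1$. Then $u(z_1)\ge\lambda$, whereas $u(o)=0$. Some link between them carries at least $(\lambda/r_1-a)^{1/p}\ge cn^\alpha$, where $\alpha=(1-\gamma)/p$. This proves part 1.

*Step 5: Local tolls.* Since $\beta\ge1$ and $\alpha<2/p$, we may assume $\rho\le n/20$. Let $f$ be the flow just constructed, let $F=\max f$, and let $f^\tau$ be the tolled WE for the same demand.

Divert each path of $f$ along the rim of $B(o,\rho+2)$ between its first and last visits to that rim. The box contains no origin or destination, and $f$ stays within distance $n/2+1$ of $o$. The diverted routing therefore pays no toll.

The diverted volume is at most $C\rho F$, and each diversion costs at most $C\rho\,\beta(\tau)^p$ under $\ell(f^\tau)$. Equilibrium gives
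$$\langle\ell(f^\tau),f^\tau-f\rangle\le C\rho^2F\beta(\tau)^p.$$
Adding $\langle\ell(f),f-f^\tau\rangle\le0$ and using (1),
$$\|f-f^\tau\|_q^q\le C\rho^2F\beta(\tau)^p .$$
Either $\beta(\tau)\ge F/2$, or the left side is at least $(F/2)^q$. In both cases $\beta(\tau)\ge cF\rho^{-2/p}$. ∎

**Corollary 1 (Curvature dichotomy).** Under (A1), $\beta(0)=n^{o(1)}$ if $F_e\ge0$ on every street, and $\beta(0)=n^{\Omega(1)}$ otherwise. The same dichotomy holds for the worst-case load of the social optimum.

*Proof.* Apply Theorems 1 and 2. The social optimum is the WE for the latencies $a/q+x^p$, to which both theorems also apply. ∎

Thus even Pigouvian tolls recomputed for each demand leave polynomial overload at a negative corner.

### D. Demand Robustness

**Theorem 3 (One toll for all feasible demands).** Under (A2), there is a toll $\tau\ge0$, chosen without demand data, such that
$$\beta(\tau)\le\Gamma^C=n^{o(1)}.$$
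If $\Sigma$ is a topological disc, the toll can also be chosen so that, for every feasible demand, each trip takes at most $\Gamma^C$ times its shortest free-flow time in $G$.

*Proof.* *Step 1: A chart.* Triangulate $\Sigma$ and cut it along the edges not crossed by a spanning tree of the dual graph. This produces a disc. If $\Sigma$ is already a disc, make no cuts. A piecewise-linear homeomorphism from a square onto the disc is bi-Lipschitz.

Composing with $\chi$ gives a map $\varphi$ from $[0,n]^2$ to the nodes. Its image is $C$-dense, and
$$c\min\{|z-z'|,\ \partial(z)+\partial(z')\}-C\le\operatorname{dist}_G(\varphi(z),\varphi(z'))\le C|z-z'|+C.\tag{14}$$
Here $\partial(z)$ is the distance to the boundary of the square. The lower bound holds because a shortest path in $\Sigma$ either avoids the cuts or reaches them from both ends. Without cuts, the minimum can be replaced by $|z-z'|$. Definition 3 also implies that a ball of radius $r\ge1$ in $G$ has $O(r^2)$ nodes.

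For each unit lattice segment of the square, fix a shortest path between the images of its ends. The *shadow* of a union of segments is the union of these paths. By (14), there is a constant integer $s$ with the following property. If two segments are at least $s$ from the boundary and their shadows meet, then their distance is less than $s$.

*Step 2: A grid with equal congestion coefficients.* Let $L=n^{o(1)}$ be a large integer, fixed in Step 5. No constant below depends on $L$. The points $(iL,jL)$ with $1\le i,j\le\lfloor n/L\rfloor-1$ form a *coarse grid*, which is a street grid of the one-tile plan.

At each coarse node $z$, draw a cross with arms of length $s$. Let $T_z$ be a spanning tree of its shadow. These trees are disjoint and have bounded size.

For a coarse street $zz'$, let $\gamma_0$ be the segment joining the two crosses. In its middle third, mark $J\ge cL$ intervals of length $s$, separated by gaps of length $s$. Obtain $\gamma_j$ by replacing the first $j$ intervals with rectangular detours of constant integer height $H\ge s$. Let $\omega_j$ be the least value of $\sum b_e$ over paths from $T_z$ to $T_{z'}$ in the shadow of $\gamma_j$.

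Two unit segments of $\gamma_j$ whose shadows meet are within $O(s)$ of each other along the curve. A path in the shadow therefore advances only $O(s)$ along the curve per street. This gives
$$\omega_0\le C_1L,\qquad\omega_J\ge c_1HL,$$
with $c_1,C_1$ independent of $H$. Fix $H\ge C_1/c_1$.

We also have $\omega_{j+1}\le\omega_j+C$. To see this, take an optimal path for $\gamma_j$. Remove the portion from its first to its last street in the shadow of the newly replaced interval. The two loose ends lie in the shadows of retained segments within distance $s$ of that interval. They can be reconnected along the shadow of $\gamma_{j+1}$ using $O(H+s)$ streets.

Put $\omega=C_1L$, and take the first $j$ with $\omega_j\ge\omega$. We obtain a simple path $P_{zz'}$ that meets the trees only at its ends and satisfies
$$\omega\le\sum_{e\in P_{zz'}}b_e\le\omega+C.\tag{15}$$
These paths have $O(L)$ streets. They are pairwise disjoint because their curves are at least $s$ apart.

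*Step 3: The toll.* Declare the trees $T_z$ and the paths $P_{zz'}$ *open*. Attach every remaining node to their union by a breadth-first forest, which has depth $O(L)$, and declare this forest open too. Set
$$\tau_e=\begin{cases}0&\text{if $e$ is open},\\ 3K|\mathcal E|^q&\text{otherwise.}\end{cases}$$
A feasible demand has total volume at most $|\mathcal E|$. One toll therefore exceeds the latency of any simple open path, and the WE uses only open links.

*Step 4: Projecting the equilibrium.* Fix $d\in\mathcal D$. Write $f=f^\tau(d)$ and $F=L^3+\max_ef_e$. Project each used path to the coarse walk formed by the paths $P_{zz'}$ that it traverses completely. Let $\bar f$ and $\bar d$ be the resulting loads and demand.

The omitted initial and final portions of a trip have length $O(L)$. Each node is an endpoint of volume at most $2K$, because $d$ is feasible. The omitted portions thus contribute $O(L^2)$ to any link. Consequently
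$$\bar f_{zz'}\le f_e\le\bar f_{zz'}+CL^2\quad(e\in P_{zz'}),\qquad F\le C\max\bar f+CL^3.\tag{16}$$

Since $L^2\le F/L$, (15) and (16) show that the latency of $P_{zz'}$ lies between $\omega\bar f_{zz'}^{\,p}$ and $\omega\bar f_{zz'}^{\,p}+CF^p$. Crossing a tree $T_z$ costs at most $CF^p$. A coarse walk with $j$ links lifts to an open walk that crosses $j+1$ trees. Subpaths of used paths are shortest, so the projection is $A$-stable with
$$A=CF^p/L.$$

We claim that $\operatorname{opt}(\bar d)\le CL^2$. Assign each node of $G$ to a coarse node whose tree is within distance $O(L)$. Apply this assignment along an optimal route of each trip, and add the trip's projected endpoints at the beginning and end. Consecutive coarse nodes in the resulting sequence have trees $O(L)$ apart in $G$. Each coarse node occurs in consecutive pairs of total volume $O(L^2)$.

By (14), there are two kinds of pairs.

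- The two nodes are $O(1)$ apart in the coarse grid. Join them by a shortest path.
- Both nodes are within $O(1)$ of its boundary. Move each perpendicular to its nearby side until it reaches the main diagonal, at $(i,i)$ and $(j,j)$ respectively. Connect these points through $(j,i)$.

In the second case, row or column $i$ is used only by pairs having an end among $O(1)$ specified nodes. Both kinds of pairs therefore create load $O(L^2)$, which proves the claim.

*Step 5: Choosing $L$.* The coarse grid has no negative corner. Theorem 1 and (16) give
$$F\le\Gamma^{C_2}\big(L^3+FL^{-1/p}\big),$$
with $C_2$ independent of $L$ and $d$. Choose $L=\lceil(2\Gamma^{C_2})^p\rceil$. The second term is then at most $F/2$, so $F\le\Gamma^C$.

If no cuts were made, only pairs of the first kind occur. Adjacent nodes of $G$ are then joined by an open path of length $O(L)$. Every open link has equilibrium latency at most $\Gamma^C$, and every free-flow link time is at least $1/K$. This proves the bound on trip times. ∎

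Some structural hypothesis is needed for such a toll to exist.

**Proposition 2 (Networks that cannot be protected).** There are arbitrarily large series-parallel networks, of unbounded degree and with identical latencies $a+x^p$, on which every $\tau\ge0$ has $\beta(\tau)\ge c\,|\mathcal E|^{1/(p+2)}$.

*Proof.* Take nodes $s,t,u_1,\dots,u_k$. Join $s$ to each $u_j$ by a bundle of $k$ internally disjoint paths of length $\lceil k^p\rceil$. Join each $u_j$ to $t$ by one street. Then $|\mathcal E|=O(k^{p+2})$. Suppose that $\beta(\tau)\le k/8$.

Let $\kappa_j(x)$ be the tolled equilibrium cost of bundle $j$ at throughput $x$. Increasing the throughput by $\Delta>0$ adds at least $\Delta/k$ to some path. Hence $\kappa_j(x+\Delta)\ge\kappa_j(x)+\Delta^p$.

Choose $i$ minimizing $\kappa_i(k/8)+\tau_{u_it}$. Send $k/2$ from $s$ to $t$, and $k/2$ from $s$ to each $u_j$ with $j\ne i$. Even splitting shows that this demand is feasible.

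At equilibrium, bundle $i$ carries at most $k/8$, and every other bundle carries at least $3k/8$. Any route to $t$ through $u_j$ with $j\ne i$ therefore costs at least $(k/4)^p-(k/8)^p>0$ more than the best route through $u_i$. The link $u_it$ then carries at least $k/2$, a contradiction. ∎

## V. DISCUSSION

**Scope.** The results are asymptotic, and we report no experiments. The dichotomy assumes identical links. Theorem 2 applies to tolls supported near negative corners, so it does not cover the combined toll of [1], which may charge links throughout the network. The toll in Theorem 3 prices many streets out of use and can increase total travel time. It establishes that demand-oblivious protection is possible, but its constants are too large for direct use.

**Conclusions.** On uniform street grids, the sign of the Forman–Ricci curvature determines whether selfish routing can turn a feasible demand into polynomial overload. Curvature locates these bottlenecks, but a fixed toll that removes the overload must extend a polynomial distance from them. Such a toll exists on every network satisfying (A2). It remains open whether the bound $\Gamma^C$ can be made polylogarithmic, and whether the same protection is possible with only a constant-factor loss in total travel time.
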